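# Clipped Adam and AdaGrad without Delay: Dimension-Free Optimal Complexity and Tight Rates for Every Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient clipping gives AdaGrad and Adam high-probability guarantees when the noise has only a bounded $\alpha$-th moment, $\alpha\in(1,2]$. The guarantees of Chezhegov et al. (2025) require delayed stepsizes or a bounded objective, and they prescribe the initial accumulator. We remove these restrictions. First, we prove dimension-free bounds for Clip-Adam and Clip-AdaGrad with momentum, without delay, and with scalar, layer-wise or coordinate-wise scaling, for convex and non-convex problems. In the non-convex case the leading term has no logarithmic factor and matches the minimax lower bound in all problem parameters. Second, for scalar scaling we prove a bound valid for every stepsize and initial accumulator, together with a lower bound that matches it up to logarithms for stepsizes up to the natural scale. The two bounds identify the initializations that give the optimal rate. They also show that, with a constant initial accumulator, Clip-AdaGrad-Norm can be tuned to converge if $\alpha>4-2\sqrt2$, but not if $\alpha<4-2\sqrt2$.

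## 1 Introduction

AdaGrad (Duchi et al., 2011) and Adam (Kingma & Ba, 2015) are commonly combined with gradient clipping, especially for language models, where the gradient noise is heavy-tailed (Zhang et al., 2020). Chezhegov et al. (2025) gave a theoretical reason for this practice. They showed that the unclipped methods can depend polynomially on the confidence level and that clipping makes the dependence polylogarithmic.

Their positive results leave several gaps. The convex and coordinate-wise bounds concern *delayed* methods, whose stepsize ignores the current sample, and the coordinate-wise bound depends on the dimension. The only bound without delay needs scalar scaling and an objective bounded from above. The non-convex complexities have the optimal order in the accuracy, but not in the other parameters. Finally, the initial accumulator has to be so large that the scaling factor hardly changes during the run. We therefore ask:

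> *Do Clip-Adam and Clip-AdaGrad attain the optimal complexity without delay, boundedness, or dependence on the dimension?*
>
> *What is their rate when the initial accumulator is not tuned?*

We answer the first question positively in the non-convex case, and remove the same restrictions in the convex case. We answer the second, up to logarithms, for scalar scaling.

### 1.1 Our Contributions

- **Dimension-free complexities without delay.** For any block scaling, Theorem 3.3 gives a non-convex complexity whose leading term is the minimax one. Neither the confidence level nor the momentum multiplies its stochastic part. Theorem 3.4 covers convex problems.
- **An upper bound for every initialization.** Theorem 3.1 holds for arbitrary stepsize and initial accumulator. An explicit quantity $\Phi$, which measures how far the noise can push the method uphill, replaces the bound on the objective.
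- **A matching lower bound.** Theorem 2.1 shows that $\Phi$ is unavoidable for every momentum parameter. Corollary 3.2 derives exact rate exponents and the threshold $4-2\sqrt2$.

### 1.2 Preliminaries

We minimize a differentiable function $f:\mathbb R^d\to\mathbb R$. At step $t$ an oracle returns a stochastic gradient $X_t$ at $x_t$.

**Notation.** Norms are Euclidean, $\mathbb E_t$ is the expectation given $X_0,\dots,X_{t-1}$, and $G_t=\nabla f(x_t)$. We put $\mathrm{clip}(x,\lambda)=\min\{1,\lambda/\|x\|\}x$. The symbols $C$ and $\lesssim$ hide universal constants unless stated otherwise.

**Assumption 1.1.** For some $\alpha\in(1,2]$, $\mathbb E_tX_t=G_t$ and $\mathbb E_t\|X_t-G_t\|^\alpha\le\sigma^\alpha$.

**Assumption 1.2.** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^d$, and $f(x_0)-f_*\le\Delta$, where $f_*=\inf f$.

**Assumption 1.3 (Optional).** The function $f$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

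**Methods.** Fix a horizon $K\ge2$ and a partition of the coordinates into blocks indexed by $j$.

> **Algorithm 1 (Clip-Adam / Clip-M-AdaGrad).**
> Input: $\gamma,b,\lambda>0$, $\beta_1\in[0,1)$, $\beta_2\in[1-1/K,1]$.
> Set $m_{-1}=0$ and $b_{-1,j}=b$. For $t=0,\dots,K-1$:
> 1. $g_t=\mathrm{clip}(X_t,\lambda)$ and $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$;
> 2. $b_{t,j}^2=\beta_2b_{t-1,j}^2+\|g_{t,j}\|^2$;
> 3. $x_{t+1,j}=x_{t,j}-\gamma m_{t,j}/b_{t,j}$.

One block gives the *Norm* versions, and singleton blocks give the coordinate-wise versions. The choice $\beta_2=1$ is AdaGrad with momentum. For $\beta_2<1$, multiplying $\gamma$ and all $b_{t,j}$ by $\sqrt{1-\beta_2}$ gives Adam as written by Chezhegov et al. (2025). We write $\mu=1/(1-\beta_1)$.

**Convergence criterion.** In the non-convex case we bound
$$\bar\varphi_K=\frac1K\sum_{t<K}\varphi_t,\qquad \varphi_t=\|G_t\|\min\{\|G_t\|,\lambda\}.$$
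This is the average squared gradient norm whenever all $\|G_t\|\le\lambda$. In general $\|G_t\|\le\sqrt{\varphi_t}+\varphi_t/\lambda$, so $\bar\varphi_K\le\varepsilon\le\lambda^2$ implies $\frac1K\sum_t\|G_t\|\le2\sqrt\varepsilon$.

**Key quantities.** For $32\sigma\le\lambda\le\sigma K^{1/\alpha}$ and real $N\ge0$, define
$$n=K\Big(\frac\sigma\lambda\Big)^\alpha,\qquad B=b+\lambda\sqrt n,\qquad \zeta_N=\sigma\Big(\frac{N+1}K\Big)^{1-1/\alpha},$$
$$\Phi=\max_{0\le N\le n}\frac{K\zeta_N^2}{b+\lambda\sqrt N+\sqrt K\,\zeta_N}.\tag{1}$$
Here $n\ge1$ is the order of the number of samples that the noise can get clipped, and $B$ is the resulting size of the accumulator. An oracle that spends $N$ outliers can bias all other samples by about $\zeta_N$. The denominator in (1) is the size of the accumulator in that case.

### 1.3 Related Work

**High-probability convergence.** Bounds for clipped SGD and its variants under heavy tails are due to Gorbunov et al. (2020), Cutkosky & Mehta (2021), Sadiev et al. (2023) and Nguyen et al. (2023). With
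$$\mathcal T=L\Delta/\varepsilon,\qquad \mathcal N=(\sigma^2/\varepsilon)^{\frac{\alpha}{2\alpha-2}},$$
the known lower bound for reaching gradient norm $O(\sqrt\varepsilon)$ is $\Omega(\mathcal T(1+\mathcal N))$ oracle calls (Zhang et al., 2020; Liu & Zhou, 2025). We use it only for comparison.

**Clipped AdaGrad and Adam.** The closest work is Chezhegov et al. (2025). Li & Liu (2023) analyze Clip-AdaGrad-Norm for bounded empirical risks. Mazumder et al. (2026) treat clipped coordinate-wise AdaGrad without delay under generalized smoothness, which we do not cover. Zhu & Huang (2026) assume bounded gradients, bounded preconditioners and more than two noise moments.

**Unclipped methods.** Liu (2026) proves an expected rate $\widetilde O(K^{1/\alpha-3/4})$ for the gradient norm of AdaGrad. Jin et al. (2027) find the worst-case rate of Adam with a constant initial second moment, which corresponds to $b\asymp\sqrt K$ here. Its exponent is $\max\{1/\alpha-1,\,3/\alpha-5/2\}$ for $\alpha>6/5$. Jiang (2027) obtains the same threshold $6/5$ for AdaGrad-Norm under fixed i.i.d. noise.

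**Borrowed ideas.** Hard instances that drive the iterate uphill and then hold it on a slope by inflating the accumulator appear in Jin et al. (2027) and Jiang (2027). We add clipping, a general initialization, and the trade-off in $N$. Hölder estimates of the normalization bias appear in Liu (2026) and Jiang (2027). We also use the auxiliary sequence for momentum (Ghadimi et al., 2015; Chen et al., 2019), localization of the iterates (Gorbunov et al., 2020; Attia & Koren, 2023), time-uniform concentration (Nguyen et al., 2023), and a case split by gradient size (Koloskova et al., 2023).

## 2 Failure of Clip-Adam and Clip-M-AdaGrad with a Small Accumulator

**Theorem 2.1.** *Consider the Norm version of Algorithm 1 with any $\gamma,b>0$. Let $32\sigma\le\lambda\le\sigma K^{1/\alpha}$ and $L\Delta\ge\sigma^2$. There are $c>0$, depending only on $\beta_1$, and a problem in $\mathbb R^2$ satisfying Assumptions 1.1 and 1.2 such that, with probability at least $4/5$,*
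$$\|\nabla f(x_t)\|^2=c\min\Big\{\sigma^2,\ \frac{(\Delta/\gamma+\Phi)B}{K\ln^2(\lambda/\sigma)}\Big\}\quad\text{for all }\lfloor K/2\rfloor\le t<K.$$
*The problem built for $\lambda=\sigma K^{1/\alpha}$ gives the same bound for every larger clipping level.*

*Sketch of the proof.* The objective has a gentle ascent followed by a descent. On the ascent most samples point uphill, and at most $N$ outliers restore unbiasedness. The algorithm shrinks the outliers, so it climbs to a height of order $\gamma\Phi$. On the descent, noise in a second coordinate inflates the accumulator to nearly $B$, and the iterate cannot reach the bottom in time. Appendix B gives the full proof. ∎

**The hard instance.** It depends on $K$ and on the hyperparameters. The law of its noise depends only on the query point, and not on time.

**Convex problems.** Let $\bar x_K=\frac1K\sum_{t<K}x_t$ and $\zeta_0=\sigma K^{1/\alpha-1}$.

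**Proposition 2.2.** *For any $\gamma,b>0$ and $\lambda\ge\sigma$, there is a convex problem on $\mathbb R$, satisfying Assumptions 1.1–1.3 with $x_0=x^*$, such that with probability at least $0.9$*
$$f(\bar x_K)-f_*\ge c(\beta_1)\,\frac{\gamma K\zeta_0^2}{b+\sqrt K\zeta_0}-\frac{\zeta_0^2}L.$$

Thus, for fixed $\gamma$, the convex rate $O(K^{1/\alpha-1})$ requires $b=\Omega(K^{1/\alpha})$.

## 3 New Upper Bounds

**Convergence results.** We start with arbitrary hyperparameters.

**Theorem 3.1 (Non-Convex Case: Any Initialization).** *Let Assumptions 1.1 and 1.2 hold, let $32\sigma\le\lambda\le\sigma K^{1/\alpha}$, and let $\delta\in(0,1)$. For any $\gamma,b>0$ put*
$$A=\ln\frac{4(1+K\lambda^2/b^2)}\delta,\qquad H=\frac\Delta\gamma+\mu L\gamma A^2+A\Phi.$$
*With probability at least $1-\delta$, the Norm version of Algorithm 1 satisfies*
$$\bar\varphi_K\lesssim\frac{\sqrt A\,HB+H^2}K,\qquad \max_{t<K}\|G_t\|^2\lesssim L\gamma H.$$

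Suppose that $\gamma\le\sqrt{\Delta/L}$, $L\Delta\ge\sigma^2$, and $(\Delta/\gamma+\Phi)B/K\le\sigma^2$. Since $B^2\ge K\sigma^2$, we have $\Delta/\gamma+\Phi\le B$. Hence, for fixed $\beta_1$ and $\delta\le1/2$, Theorems 2.1 and 3.1 show that the worst-case rate is
$$\widetilde\Theta\Big(\frac{(\Delta/\gamma+\Phi)\,B}{K}\Big).\tag{2}$$
For $b\asymp\sqrt K$ and $\lambda=\sigma K^{1/\alpha}$, formula (2) returns the exponent of Jin et al. (2027).

**Corollary 3.2.** *Fix $L,\Delta,\sigma>0$ with $L\Delta\ge\sigma^2$, and fix $\gamma$, $\beta_1$ and $\delta\le1/2$. Consider the Norm version with any $\lambda=\lambda(K)\ge32\sigma$.*

*(a) Let $b$ be constant and $\alpha>4-2\sqrt2$. The best attainable worst-case rate for $\frac1K\sum_t\|G_t\|^2$ is $\widetilde\Theta(K^{-r(\alpha)})$, where*
$$r(\alpha)=\begin{cases}\dfrac{4(\alpha-1)^2}{\alpha(3\alpha-2)},&\alpha\ge4/3,\\[2mm] \dfrac{8\alpha-\alpha^2-8}{4\alpha},&\alpha<4/3.\end{cases}$$
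*If $\alpha<4-2\sqrt2$, the worst-case error stays bounded away from zero. Both lower bounds persist when $\gamma$ depends on $K$.*

*(b) Let $b=K^v$ with $v\ge0$. The optimal rate $\widetilde O(K^{-\frac{2\alpha-2}{3\alpha-2}})$ is attainable if and only if either $v=\frac\alpha{3\alpha-2}$, or $\alpha\ge\frac43$ and $\frac{2-\alpha}\alpha\le v\le\frac\alpha{3\alpha-2}$.*

We next turn to tuned parameters and general blocks. Put
$$\eta=\gamma/b,\qquad \omega=\sigma^\alpha\lambda^{1-\alpha},\qquad \Lambda=\mu+\ln(2/\delta).$$
In the next two theorems $c>0$ is a small universal constant, and $O(\cdot)$ hides factors depending only on $\alpha$.

**Theorem 3.3 (Non-Convex Case: Any Block Scaling).** *Let Assumptions 1.1 and 1.2 hold. Suppose $\gamma\ge\sqrt{\Delta/L}$, $\lambda\ge32\sigma$, $\omega\le\sqrt{L\Delta}$, and*
$$\eta\le c\min\Big\{\frac1{\mu L},\ \frac{\sqrt{\Delta/L}}{\lambda\Lambda},\ \sqrt{\frac{\Delta}{LK\lambda\omega}},\ \frac\Delta{K\omega^2}\Big\}.$$
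*For any partition, with probability at least $1-\delta$, we have $\bar\varphi_K\le12\Delta/(\eta K)$ and $\max_{t<K}\|G_t\|\le3\sqrt{L\Delta}$.*

*Consequently, for $\varepsilon\le L\Delta$ and suitable $\eta$ and $\lambda\ge\sqrt\varepsilon$, we get $\bar\varphi_K\le\varepsilon$ with*
$$K=O\big((\mu+\mathcal N)\,\mathcal T+\Lambda(1+\mathcal N)\sqrt{\mathcal T}\big).\tag{3}$$
*To get $\frac1K\sum_t\|G_t\|^2\le\varepsilon$, it suffices to add $O(\Lambda\mathcal T+\mathcal T^{2-\alpha/2}\mathcal N^{\alpha-1})$ to (3).*

**Theorem 3.4 (Convex Case: Any Block Scaling).** *Let Assumptions 1.1–1.3 hold. Suppose $\gamma\ge R$, $\lambda\ge6LR$, and $\eta\le cR\min\{1/(\lambda\Lambda),\,1/(K\omega)\}$. For any partition, with probability at least $1-\delta$, we have $f(\bar x_K)-f_*\le3R^2/(\eta K)$. Consequently, suitable $\eta$ and $\lambda$ give accuracy $\varepsilon$ with*
$$K=O\Big(\Lambda\Big[\frac{LR^2}\varepsilon+\Big(\frac{\sigma R}\varepsilon\Big)^{\frac\alpha{\alpha-1}}\Big]\Big).$$

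**Discussion of the results.** Bound (3) matches the lower bound $\Omega(\mathcal T(1+\mathcal N))$ up to a constant whenever $\Lambda\lesssim\sqrt{\mathcal T}$ and $\mu\lesssim1+\mathcal N$. In our notation, the non-convex bound of Chezhegov et al. (2025), without its logarithms and powers of $\mu$, is
$$\max\Big\{\mathcal T^{\frac{3\alpha-2}{2\alpha-1}},\ \ \mathcal T^{\frac{3\alpha-2}{4\alpha-4}}\mathcal N^{\frac{3\alpha-2}{2\alpha}},\ \ \mathcal T^{\frac{3\alpha-2}{4\alpha-2}}\mathcal N^{\frac{3\alpha-2}{2\alpha-1}}\Big\}.$$
Without delay, they must also replace $\Delta$ by $\sup f-f_*$.

Our terms $\mathcal T\mathcal N$ and $\mathcal T^{2-\alpha/2}\mathcal N^{\alpha-1}$ are geometric means of their second term with their third and first terms, respectively. In both cases the second term has weight $\frac{2\alpha(\alpha-1)}{3\alpha-2}$. So our polynomial dependence is never worse, also for squared norms, and the deterministic term drops to $\mathcal T$.

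In the convex case we remove the delay and the factor $\ln K$, and we allow coordinate-wise scaling. The momentum factors $\mu^3$ and $\mu^{3\alpha/(2\alpha-2)}$ become an additive $\mu$ inside $\Lambda$. To our knowledge, these dimension-free bounds and the rate (2) are new.

**Limitations.** Theorems 3.3 and 3.4 use known problem parameters, and under their conditions the scaling factors stay within a factor of two of $b$. Corollary 3.2(b) and Proposition 2.2 show that so large a $b$ is necessary for $\alpha<4/3$ and for convex problems. We clip the whole gradient, whereas the coordinate-wise result of Chezhegov et al. (2025) clips each coordinate. Our assumptions are global, whereas their results with delay need only local ones. We do not treat $\beta_2<1-1/K$, and we do not prove that the term $\mu L\gamma A^2$ is tight.

## References

- Attia, A., Koren, T. (2023). SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. ICML.
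- Chen, X., Liu, S., Sun, R., Hong, M. (2019). On the convergence of a class of Adam-type algorithms for non-convex optimization. ICLR.
- Chezhegov, S., et al. (2025). Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. ICML; arXiv:2406.04443.
- Cutkosky, A., Mehta, H. (2021). High-probability bounds for non-convex stochastic optimization with heavy tails. NeurIPS.
- Duchi, J., Hazan, E., Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. JMLR.
- Ghadimi, E., Feyzmahdavian, H. R., Johansson, M. (2015). Global convergence of the heavy-ball method for convex optimization. ECC.
- Gorbunov, E., Danilova, M., Gasnikov, A. (2020). Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. NeurIPS.
- Jiang, W. (2027). When does AdaGrad-Norm converge under heavy-tailed noise? arXiv:2612.48379.
- Jin, R., Zhou, H., Bai, X., Wang, Z. (2027). The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258.
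- Kingma, D., Ba, J. (2015). Adam: A method for stochastic optimization. ICLR.
- Koloskova, A., Hendrikx, H., Stich, S. (2023). Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. ICML.
- Li, S., Liu, Y. (2023). High probability analysis for non-convex stochastic optimization with clipping. ECAI.
- Liu, Z. (2026). Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. ICML; arXiv:2605.18694.
- Liu, Z., Zhou, Z. (2025). Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. ICLR.
- Mazumder, A., et al. (2026). Why clipping matters in AdaGrad? Toward a high-probability theory under generalized smoothness. arXiv:2609.30276.
- Nguyen, T. D., Nguyen, T. H., Ene, A., Nguyen, H. L. (2023). Improved convergence in high probability of clipped gradient methods with heavy tailed noise. NeurIPS.
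- Sadiev, A., et al. (2023). High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance. ICML.
- Zhang, J., et al. (2020). Why are adaptive methods good for attention models? NeurIPS.
- Zhu, X., Huang, Z. (2026). High-probability convergence of adaptive, proximal, and clipped Adam-type methods for nonconvex stochastic optimization. arXiv:2611.17736.

## A Technical Details and Auxiliary Results

**Additional notation.** Let $\theta=1-1/\alpha\in(0,1/2]$, $\bar g_t=\mathbb E_tg_t$, and $\widehat G_t=\mathrm{clip}(G_t,\lambda)$. Note that $\|\widehat G_t\|^2\le\varphi_t$. Let $M_t$ be the diagonal matrix equal to $b_{t,j}/b$ on block $j$, so that $x_{t+1}=x_t-\eta M_t^{-1}m_t$.

Since $\beta_2^K\ge1/4$, for $-1\le t<K$ we have
$$\tfrac14\Big(b^2+\sum_{k\le t}\|g_{k,j}\|^2\Big)\le b_{t,j}^2\le b^2+\sum_{k\le t}\|g_{k,j}\|^2,\qquad b_{t,j}\ge\tfrac12b_{k,j}\quad(k\le t).\tag{4}$$

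**Auxiliary results.** The following three lemmas are standard in substance.

**Lemma A.1.** *Let $Z_t$ be determined by $X_0,\dots,X_t$. Each statement below holds with probability at least $1-\delta'$, simultaneously for all $T$, with sums over $t<T$.*

*(a) If $\mathbb E_tZ_t=0$ and $Z_t\le1$, then $\sum Z_t\le\sum\mathbb E_tZ_t^2+\ln(1/\delta')$.*

*(b) If $Z_t\in[0,1]$, then $\sum Z_t\le2\sum\mathbb E_tZ_t+\ln(1/\delta')$.*

*(c) If $Z_t\in[0,1]$, then $\sum\mathbb E_tZ_t\le2\sum Z_t+2\ln(1/\delta')$.*

*Proof.* We have $e^z\le1+z+z^2$ for $z\le1$. On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. So the exponentials of $\sum(Z_t-\mathbb E_tZ_t^2)$, $\sum(Z_t-2\mathbb E_tZ_t)$ and $\sum(\frac12\mathbb E_tZ_t-Z_t)$ are supermartingales in the respective cases. Apply Ville's inequality. ∎

**Lemma A.2** (cf. Sadiev et al., 2023, Lemma 5.1). *We have*
$$\|\bar g_t-\widehat G_t\|\le\sigma,\qquad \mathbb E_t\|g_t-\widehat G_t\|^2\le2\lambda\omega,\qquad \mathbb E_t\|g_t\|^2\le2\varphi_t+4\lambda\omega.$$
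*If $\|G_t\|\le\lambda/2$, then also $\mathbb P_t(\|X_t\|>\lambda)\le4(\sigma/\lambda)^\alpha$ and $\|\bar g_t-G_t\|\le2\omega$.*

*Proof.* Put $\nu=X_t-G_t$. Clipping is a projection, so $\|g_t-\widehat G_t\|\le\min\{\|\nu\|,2\lambda\}$. The square of the right side is at most $2\lambda^{2-\alpha}\|\nu\|^\alpha$. This gives the first three bounds. If $\|G_t\|\le\lambda/2$, clipping requires $\|\nu\|>\lambda/2$, and $\|X_t-g_t\|\le\|\nu\|\mathbf 1\{\|\nu\|>\lambda/2\}$. The moment bound gives the remaining claims. ∎

**Lemma A.3.** *Put $x_{-1}=x_0$, $y_t=(\mu-1)(x_{t-1}-x_t)$, $z_t=x_t-y_t$, and $\Gamma_t=M_t^{-1}M_{t-1}-I$. Then*
$$z_{t+1}=z_t-w_t,\qquad y_{t+1}=\beta_1(y_t+w_t),\qquad\text{where } w_t=\eta M_t^{-1}g_t+\Gamma_ty_t.$$
*Moreover, $\|\Gamma_t\|\le\max_j\|g_{t,j}\|^2/b_{t,j}^2+1/K$.*

*Proof.* We have $y_t=(\mu-1)\eta M_{t-1}^{-1}m_{t-1}$ and $\mu\beta_1=\mu-1$. Hence $\mu\eta M_t^{-1}m_t=y_t+w_t$, which gives both recursions. With $u=\|g_{t,j}\|/b_{t,j}$, the ratio $b_{t-1,j}/b_{t,j}$ equals $\sqrt{(1-u^2)/\beta_2}$. It lies between $1-u^2$ and $\beta_2^{-1/2}\le1+1/K$. ∎

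## B Missing Proofs from Section 2

Let $\pi=n/K\le1/32$ and $\ell=1+\ln(1/\pi)$. Then $K\ge32$ and $4\le\ell\le3\ln(\lambda/\sigma)$. Since $\sqrt K\zeta_0\ge\sigma$, taking $N=0$ in (1) gives
$$\Phi\ge\sigma^2/(b+\sigma).\tag{5}$$
Let $\kappa^2$ be the value claimed in Theorem 2.1, with $c\le1$ chosen below. We take $x_0=0$ and $f(x)=F(s)$, where $s$ is the first coordinate of $x$. The first coordinate of $x_t$ is denoted by $s_t$.

### B.1 Holding the Iterate on a Slope

Let $Y=(\sigma/\ell)\max\{U,\pi\}^{-1/\alpha}$, with $U$ uniform on $(0,1)$. Then $\mathbb EY^\alpha=\sigma^\alpha\ell^{1-\alpha}\le\sigma^\alpha$ and $Y\le\lambda/4$.

**Lemma B.1.** *Let $s_*\ge0$ and $-\kappa\le F'\le0$ on $[s_*,\infty)$. Suppose that for $s\ge s_*$ the oracle returns $(F'(s),\pm Y)$, with a fresh copy of $Y$ and an independent fair sign. Suppose that all other samples have first coordinate at least $-\sigma$. Let $T_0$ be the first time with $s_t\ge s_*$. With probability at least $0.9$, for all $T_0\le t<K$,*
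$$s_*\le s_t\le s_*+C\gamma\Big(\frac{\mu\Phi}\sigma+\frac{\kappa\ell^2K}B\Big).$$

*Proof.* Let $-v$ be the first coordinate of $m_{T_0-1}$. Either $T_0=0$ or step $T_0-1$ moves right, so $v\in[0,\sigma]$. From then on the iterate never moves left and no sample is clipped. After $k$ further samples, the first coordinate of the momentum lies in $[-\beta_1^kv-\kappa,0]$.

By (4), for $t\ge T_0-1$ we have $b_t\ge b/2$ and $v\le\max_{k<T_0}\|g_k\|\le2b_t$. By (5), $v/b_t\le4\sigma/(b+\sigma)\le4\Phi/\sigma$.

Let $Y_1,Y_2,\dots$ be the successive copies of $Y$, and put $R_k=(Y_1^2+\dots+Y_k^2)^{1/2}$. Counting also the step that crosses $s_*$,
$$s_t-s_*\le\frac{4\mu\gamma\Phi}\sigma+2\gamma\kappa\sum_{k=1}^K\frac1{\max\{b,R_k\}}.$$
For $k\le1/\pi$, Jensen's inequality gives
$$\mathbb E\frac1{\max_{i\le k}Y_i}\le\frac\ell\sigma\Big(\frac1{k+1}+\pi\Big)^{1/\alpha}\le\frac{2\ell}{\lambda k\pi}.$$
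For $k>1/\pi$, form $J\ge k\pi/2$ disjoint groups of $\lfloor1/\pi\rfloor$ copies, with maxima $W_1,\dots,W_J$. The quadratic mean dominates the harmonic mean, so $1/R_k\le J^{-3/2}\sum_i1/W_i$. Hence $\mathbb E[1/R_k]\le6\ell/(\lambda\sqrt{k\pi})$.

Summing over $k$ and using $n\ge1$ gives $\mathbb E\sum_k1/R_k\lesssim\ell^2K/(\lambda\sqrt n)$. Together with the trivial bound $K/b$, the sum in the bound for $s_t-s_*$ has expectation $\lesssim\ell^2K/B$. Markov's inequality finishes the proof. ∎

By the definition of $\kappa$, the distance in Lemma B.1 is at most
$$C\mu\sqrt c\,(\Delta+\gamma\Phi)/\kappa.\tag{6}$$

### B.2 Proof of Theorem 2.1

Let $N$ attain the maximum in (1). Set
$$p=\frac{N+1}{10^8\mu^2K},\qquad h=\frac{\sigma p^{-1/\alpha}}4,\qquad \zeta=\frac{ph}2,\qquad D=\frac{\gamma K\zeta}{6\mu\,(b+\lambda\sqrt N+\sqrt K\zeta)}.$$
Then $\zeta=\sigma p^\theta/8$ lies between $\zeta_N/(8\cdot10^4\mu)$ and $\zeta_N$. So $\zeta D\ge c_1\gamma\Phi$, where $c_1>0$ depends only on $\beta_1$. Also $p\le2\pi/(10^8\mu^2)$, which implies $h\ge10^3\mu\lambda$.

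**Case 1: $\zeta D\le2\Delta$.** Let $D'=\Delta/(2\kappa)$. Put $F'=-\kappa$ on $(-\infty,D']$, after which $F'$ rises to zero with slope $L$ and stays there. The initial gap is $\Delta/2+\kappa^2/(2L)\le\Delta$. Use the oracle of Lemma B.1 with $s_*=0$, and exact gradients for $s<0$. Since $\Delta\ge c_1\gamma\Phi/2$, the quantity (6) is at most $D'$ for small $c$. All iterates therefore stay on the slope with probability at least $0.9$.

**Case 2: $\zeta D>2\Delta$.** Now $L\zeta D>2\sigma^2\ge\zeta(\zeta+\kappa)$, so $s_*:=D+(\zeta+\kappa)/L\le2D$. Put $D'=\zeta D/\kappa$ and
$$F'(s)=\begin{cases}0,&s\le0,\\ \min\{Ls,\zeta\},&0\le s\le D,\\ \zeta-L(s-D),&D\le s\le s_*,\\ -\kappa,&s_*\le s\le s_*+D',\\ \min\{0,\,-\kappa+L(s-s_*-D')\},&s\ge s_*+D'.\end{cases}$$
This derivative is $L$-Lipschitz, and integration gives $F(0)-\inf F=\kappa^2/L\le\Delta$.

For $s\ge s_*$ use the oracle of Lemma B.1. For $s<s_*$, return the *outlier* $(h,0)$ with probability
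$$\frac{(F'(s)+\zeta)_+}{h+\zeta}\le p,$$
and otherwise return the *regular* sample $(\min\{F'(s),-\zeta\},0)$. This oracle is unbiased. Its noise has $\alpha$-th moment at most $(2\zeta)^\alpha+p(2h)^\alpha\le\sigma^\alpha$. Outliers are clipped to length $\lambda$, and regular samples are not clipped.

With probability at least $0.9$, the number $N'$ of outliers satisfies $N'\le10Kp\le(N+1)/2$. Since $N'$ is an integer, this gives $N'\le N$. We show that $T_0\le T:=\lfloor K/2\rfloor$ on this event. Suppose not, and write
$$s_T=-\gamma\sum_{k<T}g_k^{(1)}\sum_{t=k}^{T-1}\frac{(1-\beta_1)\beta_1^{t-k}}{b_t},\qquad \rho=(b^2+N'\lambda^2+K\zeta^2)^{1/2}.$$

*Regular samples.* A regular sample has length $r_k=\max\{\zeta,-F'(s_k)\}$. It exceeds $\zeta$ only on an interval ending at $s_*$, where no outliers occur and $-F'$ increases. The iterate enters that interval moving right, and afterwards it never moves left. So $r_k$ is nondecreasing in $k$, and
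$$\frac{r_k}{b_k}\ge\frac{r_k}{(b^2+N'\lambda^2+Kr_k^2)^{1/2}}\ge\frac\zeta\rho.$$
There are at least $0.45K$ regular samples, and each contributes at least $\gamma\zeta/(\mu\rho)$ to $s_T$.

*Outliers.* By (4), the $i$-th outlier subtracts at most $2\gamma\lambda/\sqrt{b^2+i\lambda^2}$. In total the outliers subtract at most
$$\frac{4\gamma\lambda N'}{\sqrt{b^2+N'\lambda^2}}\le\frac{4\gamma}\rho\big(\lambda N'+\zeta\sqrt{N'K}\big)\le\frac{0.1\,\gamma K\zeta}{\mu\rho}.$$
Here we used $\lambda N'\le20K\zeta\lambda/h\le0.02K\zeta/\mu$ and $\sqrt{N'K}\le K\sqrt{10p}\le10^{-4}K/\mu$.

Therefore $s_T\ge0.35\gamma K\zeta/(\mu\rho)>2D\ge s_*$, a contradiction.

Since $\kappa D'\ge\max\{2\Delta,c_1\gamma\Phi\}$, the quantity (6) is at most $D'$ for small $c$. By Lemma B.1 and a union bound, with probability at least $0.8$ we have $F'(s_t)=-\kappa$ for all $T\le t<K$.

Finally, if $\lambda=\sigma K^{1/\alpha}$, then $n=1$ and $10Kp<1$. In both cases no sample is clipped on the events above, so a larger clipping level gives the same trajectory. ∎

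### B.3 Proof of Proposition 2.2

Define $p,h,\zeta$ as above with $N=0$. Let $F'(s)=\min\{Ls_+,\zeta\}$, and use the outlier oracle at every point, dropping the second coordinate. With probability at least $0.9$ no outlier occurs. Then every step moves right by at least $\gamma\zeta/(\mu(b+\sqrt K\zeta))$, so
$$\bar x_K\ge\frac{\gamma K\zeta}{4\mu(b+\sqrt K\zeta)}.$$
It remains to use $F(s)-F(0)\ge\zeta s-\zeta^2/(2L)$ and $\zeta_0/(8\cdot10^4\mu)\le\zeta\le\zeta_0$. ∎

## C Missing Proofs from Section 3

### C.1 Non-Convex Case: Any Initialization

For the Norm version, put
$$a_t=\sqrt{\beta_2}\,b_{t-1}\ge b/2,\qquad u_t=\frac{g_t}{b_t}=\frac{g_t}{\sqrt{a_t^2+\|g_t\|^2}},\qquad q_t=\mathbb E_t\|u_t\|^2.$$
The next lemma charges the bias of $u_t$ to $q_t$, whose sum is only logarithmic.

**Lemma C.1 (Descent lemma).** *At every step at least one of the following holds.*

*(G) $\mathbb E_t\langle G_t,u_t\rangle\ge\varphi_t\big/\big(6\sqrt{a_t^2+\varphi_t}\big)$.*

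*(B) $\|G_t\|^2\lesssim(1+Kq_t)\zeta_n^2$ and $-\mathbb E_t\langle G_t,u_t\rangle\lesssim(1+Kq_t)\Phi/K$.*

*Proof.* Drop the index $t$ and let $\nu=X-G$.

*Large gradients: $\|G\|\ge16\sigma$.* Write $u=\psi(\|X\|)X/\|X\|$, where
$$\psi(r)=\frac{\min\{r,\lambda\}}{\sqrt{a^2+\min\{r,\lambda\}^2}}.$$
The function $\psi$ is nondecreasing and $\psi(r)/r$ is nonincreasing. Put $\psi_0=\psi(\|G\|)$. There are three cases.

- If $\|\nu\|\le\|G\|/2$, then $\langle G,X\rangle\ge\|G\|^2/2$ and $\|X\|\le\frac32\|G\|$. So $\langle G,u\rangle\ge\|G\|\psi_0/3$.
- If $\|G\|/2<\|\nu\|\le\|G\|$, then $\langle G,u\rangle\ge0$.
- If $\|\nu\|>\|G\|$, then $\langle G,u\rangle\ge-\|G\|\psi(2\|\nu\|)\ge-2\|\nu\|\psi_0$.

Since $\mathbb E\|\nu\|\le\sigma$, the first case has probability at least $1-2\sigma/\|G\|$. Thus
$$\mathbb E\langle G,u\rangle\ge\psi_0\Big(\frac{\|G\|}3-\frac{8\sigma}3\Big)\ge\frac{\|G\|\psi_0}6,$$
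which implies (G).

*Small gradients: $\|G\|<16\sigma\le\lambda/2$.* We have $au=(1-\chi)X$, where
$$1-\chi=\min\{1,\lambda/\|X\|\}\sqrt{1-\|u\|^2}.$$
So $\chi\in[0,1]$ and $\chi\le\mathbf 1\{\|X\|>\lambda\}+\|u\|^2$. Lemma A.2 gives $\mathbb P(\|X\|>\lambda)\le4n/K$. A clipped sample has $\|u\|^2=\lambda^2/(a^2+\lambda^2)$, so also $\mathbb P(\|X\|>\lambda)\le q(1+a^2/\lambda^2)$. With $N=\min\{n,a^2/\lambda^2\}$, these bounds yield
$$p:=\mathbb E\chi\le4(1+Kq)\frac{N+1}K,\qquad \tilde\zeta:=\sigma p^\theta\le2\sqrt{1+Kq}\;\zeta_N.$$
By Hölder's inequality, $\|\mathbb E[\chi\nu]\|\le\tilde\zeta$. Since $\mathbb E\nu=0$,
$$a\,\mathbb E\langle G,u\rangle\ge(1-p)\|G\|^2-\|G\|\tilde\zeta.\tag{7}$$

If $\|G\|>32\tilde\zeta$, then $p\le p^\theta<1/2$, and (7) gives (G).

Otherwise the first part of (B) holds. Combining (7) with $\mathbb E\|u\|\le\sqrt q$,
$$-\mathbb E\langle G,u\rangle\le\min\Big\{\frac{\|G\|\tilde\zeta}a,\ \|G\|\sqrt q\Big\}\lesssim\frac{(1+Kq)\,\zeta_N^2}{\max\{a,\sqrt K\zeta_N\}}.$$
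As $b\le2a$ and $\lambda\sqrt N\le a$, the last maximum is at least a quarter of the denominator in (1). This proves (B). ∎

**Proof of Theorem 3.1.**

*Step 1: pathwise bounds.* We have $\|u_t\|^2=1-a_t^2/b_t^2\le\ln(b_t^2/a_t^2)$. Telescoping gives $\sum_{t<K}\|u_t\|^2\le A$.

Next, $y_{t+1}=\beta_1\gamma\sum_{k\le t}\beta_1^{t-k}g_k/b_t$. By (4) and Cauchy–Schwarz, $\|y_{t+1}\|\le2\gamma\sqrt\mu$. Also $\|y_{t+1}\|\le2\gamma\sum_{k\le t}\beta_1^{t-k}\|u_k\|$, so Young's convolution inequality gives $\sum_t\|y_t\|^2\le4\gamma^2\mu^2A$. By Lemma A.3, the vectors $e_t=\Gamma_ty_t$ satisfy $\sum_t\|e_t\|\le4\gamma\sqrt\mu A$.

Let $V_t=f(z_t)-f_*$. Smoothness and $w_t=\gamma u_t+e_t$ give
$$V_{t+1}\le V_t-\gamma\langle G_t,u_t\rangle+L\gamma\|y_t\|\|u_t\|+\sqrt{2LV_t}\,\|e_t\|+L\gamma^2\|u_t\|^2+L\|e_t\|^2.\tag{8}$$

*Step 2: concentration.* Put $W=C_0\gamma H$, with $C_0\ge16$ chosen below. Let $\tau$ be the first $t$ with $V_t>W$, or $K$ if there is no such $t<K$. For $t<\tau$,
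$$\|G_t\|\le\sqrt{2LW}+2L\gamma\sqrt\mu\le2\sqrt{LW}.$$
Let $S=\sum_{t<K}\varphi_t$. We apply Lemma A.1 three times with $\delta'=\delta/3$:

- part (c) to $\|u_t\|^2$;
- part (b) to $\|g_t\|^2/\lambda^2$, using Lemma A.2 and $K\lambda\omega=\lambda^2n$;
- part (a) to $\mathbf 1\{t<\tau\}\langle G_t,\mathbb E_tu_t-u_t\rangle/(4\sqrt{LW})$, whose conditional variance is at most $q_t$.

With probability at least $1-\delta$ we obtain
$$\sum_{t<K}q_t\le4A,\qquad \sum_{t<K}\|g_t\|^2\le4S+\lambda^2(8n+A),\qquad \sum_{t<\tau}\langle G_t,\mathbb E_tu_t-u_t\rangle\le20A\sqrt{LW}.\tag{9}$$

*Step 3: the process is not stopped.* Call a step good if (G) holds. Sum (8) over $t<\tau$, and use Step 1, Lemma C.1 and (9):
$$V_\tau+\frac\gamma6\sum_{\text{good }t<\tau}\frac{\varphi_t}{\sqrt{a_t^2+\varphi_t}}\le\Delta+C\big(\gamma A\Phi+\gamma A\sqrt{\mu LW}+\mu L\gamma^2A^2\big)\le C'\Big(\frac1{C_0}+\frac1{\sqrt{C_0}}\Big)W.$$
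The constants $C,C'$ do not depend on $C_0$. For large $C_0$ the right side is at most $W$. Thus $\tau=K$, which proves the bound on $\max_t\|G_t\|^2$.

*Step 4: removing the weights.* By (4) and (9), $\sqrt{a_t^2+\varphi_t}\lesssim\sqrt AB+\sqrt S$. So the good steps contribute $\lesssim H(\sqrt AB+\sqrt S)$ to $S$.

The other steps contribute $\lesssim AK\zeta_n^2$. We have $\zeta_n\le\sqrt2\,\lambda n/K$ and $n/K\le1/32$, so $\sqrt K\zeta_n\le\lambda\sqrt n$. Taking $N=n$ in (1) then gives $K\zeta_n^2\le2\Phi B$.

Altogether $S\lesssim\sqrt AHB+H\sqrt S$, and hence $S\lesssim\sqrt AHB+H^2$. ∎

### C.2 Proof of Corollary 3.2

Here implicit constants may depend on all fixed parameters. By Theorems 2.1 and 3.1, it suffices to evaluate $(1+\Phi)B/K$ for $32\sigma\le\lambda\le\sigma K^{1/\alpha}$. The last sentence of Theorem 2.1 covers larger $\lambda$.

Put $k=1/\alpha-1/2=1/2-\theta$, and let $\Phi_N$ be the ratio in (1). Then
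$$\lambda\sqrt n\asymp\lambda^{\alpha k}\sqrt K,\qquad \zeta_n\asymp\lambda^{1-\alpha},\qquad \Phi_n\asymp\frac{K\zeta_n^2}B,\qquad \max_{N\le1}\Phi_N\asymp\frac{K^{2k}}{b+K^k}.$$
For $N\ge1$,
$$\Phi_N\le\frac{K\zeta_N^2}{\lambda\sqrt N}\asymp\frac{K^{2k}N^{2\theta-1/2}}\lambda.\tag{10}$$
The last expression is nondecreasing in $N$ exactly when $\alpha\ge4/3$.

**(a)** For constant $b$ we have $\Phi\gtrsim K^k\ge1$ and $B\asymp\lambda^{\alpha k}\sqrt K$. So the relevant quantity is $\Phi B/K$, which does not involve $\gamma$.

If $\alpha\ge4/3$, then $\Phi\asymp\Phi_0+\Phi_n$ by (10), and
$$\Phi B/K\asymp K^{-\theta}\lambda^{\alpha k}+\lambda^{2-2\alpha}.$$
The minimum is of order $K^{-r(\alpha)}$, attained at $\lambda\asymp K^{\frac{2(\alpha-1)}{\alpha(3\alpha-2)}}$.

If $\alpha<4/3$, then for $N\ge1$
$$\Phi_N\asymp\min\{K^kN^\theta,\ K^{2k}N^{2\theta-1/2}/\lambda\}.$$
For $\lambda\ge K^k$ this gives $\Phi\asymp K^k$ and $\Phi B/K\asymp K^{-\theta}\lambda^{\alpha k}$. For $\lambda\le K^k$, the two terms cross at $N=K\lambda^{-1/k}\lesssim n$. Then $\Phi\asymp\sqrt K\lambda^{-\theta/k}$ and
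$$\Phi B/K\asymp\lambda^{(\alpha k^2-\theta)/k},\qquad \alpha k^2-\theta=\frac{\alpha^2-8\alpha+8}{4\alpha}.$$
For $\alpha>4-2\sqrt2$ this exponent is negative, and the best choice $\lambda\asymp K^k$ gives $K^{-r(\alpha)}$. For $\alpha<4-2\sqrt2$, in both ranges $\Phi B/K$ is at least a constant times a fixed positive power of $\lambda$. This dominates $\ln^2(\lambda/\sigma)$, so Theorem 2.1 gives a constant lower bound.

**(b)** Put $v_*=\alpha/(3\alpha-2)$. For $\lambda\asymp K^{1/(3\alpha-2)}$ we have $\lambda\sqrt n\asymp K\zeta_n^2\asymp K^{v_*}$. If $v=v_*$, then $\Phi\le K\zeta_n^2/b\lesssim1$. If $\alpha\ge4/3$ and $2k\le v\le v_*$, then $\Phi\lesssim1$ by (10). In both cases the rate is $\widetilde O(K^{v_*-1})$, which is the optimal one.

Conversely,
$$(1+\Phi)B/K\gtrsim K^{v-1}+\lambda^{2-2\alpha}+\lambda^{\alpha k}K^{-1/2}.$$
So the optimal rate forces $v\le v_*$, which settles $\alpha=2$. For $\alpha<2$ it also forces $\lambda=K^{1/(3\alpha-2)+o(1)}$ and $\Phi\le K^{o(1)}$. Taking $N=0$ gives $v\ge2k$.

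If $\alpha<4/3$ and $v<v_*$, take $N=nK^{-\epsilon}$ with a small $\epsilon>0$. Then $\lambda\sqrt N$ dominates the denominator in (1), and $\Phi_N=K^{\epsilon(1/2-2\theta)+o(1)}$. This contradicts $\Phi\le K^{o(1)}$.

For each choice of $\lambda$ used in the upper bounds, $\lambda^2/(1+\Phi)$ grows polynomially in $K$. By Theorem 3.1, $\max_t\|G_t\|\le\lambda$ for large $K$, so $\bar\varphi_K$ is the average squared gradient norm. ∎

### C.3 Block Scaling: Common Estimates

Let $r=\sqrt{\Delta/L}$ in Theorem 3.3 and $r=R$ in Theorem 3.4. Measuring $x$ in units of $r$ and $f$ in units of $Lr^2$, we may assume $L=r=1$. In both theorems the hypotheses then imply
$$b\ge1/\eta,\qquad \eta\mu\le c,\qquad \eta\lambda\Lambda\le c,\qquad \eta^2K\lambda\omega\le c^2.\tag{11}$$
Below, $c$ is sufficiently small and $C$ does not depend on $c$. Define
$$Q_t=\eta^2\sum_{k<t}\|g_k\|^2,\qquad \epsilon_t=\eta^2\|g_t\|^2+c/K.$$
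By (4), (11) and Lemma A.3,
$$M_t\succeq I/2,\qquad \|y_t\|\le2c,\qquad \|\Gamma_t\|\le4\eta^2\|g_t\|^2+1/K\le1.$$
Since $M_t^{-1}=(I+\Gamma_t)M_{t-1}^{-1}$, it follows that
$$\|\Gamma_ty_t\|\lesssim\epsilon_t,\qquad \|w_t-\eta M_{t-1}^{-1}g_t\|\le4c\|\Gamma_t\|\lesssim\epsilon_t,\qquad \|w_t\|^2\lesssim\epsilon_t.\tag{12}$$

Each proof uses a potential $V_t\ge0$ with $V_0\le1$. Let $\tau$ be the first $t$ with $V_t>3$ or $Q_t>1$, or $K$ if there is no such $t<K$. For $t<\tau$, (4) gives $M_{t-1},M_t\preceq2I$.

Put $S_\tau=\sum_{t<\tau}\varphi_t$. By Lemmas A.1(b) and A.2, with probability at least $1-\delta/2$,
$$Q_\tau\le4\eta^2S_\tau+8\eta^2K\lambda\omega+\eta^2\lambda^2\Lambda\le4c\,\eta S_\tau+9c^2.\tag{13}$$

Let $p_t$ be predictable vectors with $\|p_t\|\le6$ for $t<\tau$. Apply Lemma A.1(a) to $\Lambda\eta\mathbf 1\{t<\tau\}\langle p_t,\bar g_t-g_t\rangle$, which is at most $12c\le1$. The conditional variance of $g_t$ is at most $2\lambda\omega$ by Lemma A.2. So with probability at least $1-\delta/2$,
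$$\eta\sum_{t<\tau}\langle p_t,\bar g_t-g_t\rangle\le2\Lambda\eta^2\lambda\omega\sum_{t<\tau}\|p_t\|^2+1\le2c\,\eta\omega\sum_{t<\tau}\|p_t\|^2+1.\tag{14}$$
We work on the event where (13) and (14) both hold.

### C.4 Non-Convex Case: Proof of Theorem 3.3

In the rescaled units, we also have $\omega\le1$ and $\eta K\omega^2\le c$. Take
$$V_t=f(z_t)-f_*+\tfrac12\|y_t\|^2,\qquad P_t=\nabla f(z_t)-\beta_1^2y_t,\qquad p_t=M_{t-1}^{-1}P_t.$$
Then $\|P_t-G_t\|\le2\|y_t\|$. For $t<\tau$ we have $\|\nabla f(z_t)\|\le\sqrt6$, so $\|G_t\|,\|P_t\|\le3$ and $\|p_t\|\le6$. Smoothness, Lemma A.3 and (12) give
$$V_{t+1}\le V_t-\langle P_t,w_t\rangle+\|w_t\|^2-\frac{\|y_t\|^2}{2\mu}\le V_t-\eta\langle p_t,g_t\rangle-\frac{\|y_t\|^2}{2\mu}+C\epsilon_t.\tag{15}$$

*The drift.* We have $\langle M_{t-1}^{-1}G_t,\widehat G_t\rangle\ge\varphi_t/2$. We bound the error of replacing $\widehat G_t$ by $\bar g_t$ using Lemma A.2.

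- If $\|G_t\|>\lambda/2$, then $2\|G_t\|\|\bar g_t-\widehat G_t\|\le2\sigma\|G_t\|\le\varphi_t/8$, and $\|\bar g_t\|^2\le\lambda^2\le4\varphi_t$.
- Otherwise, $2\|G_t\|\|\bar g_t-\widehat G_t\|\le4\omega\|G_t\|\le\varphi_t/8+32\omega^2$, and $\|\bar g_t\|^2\le2\varphi_t+8\omega^2$.

Moreover,
$$\eta\big|\langle M_{t-1}^{-1}(P_t-G_t),\bar g_t\rangle\big|\le4\eta\|y_t\|\|\bar g_t\|\le\frac{\|y_t\|^2}{4\mu}+16c\,\eta\|\bar g_t\|^2.$$
For small $c$ these estimates give
$$\eta\langle p_t,\bar g_t\rangle\ge\frac{\eta\varphi_t}3-\frac{\|y_t\|^2}{4\mu}-C\eta\omega^2.\tag{16}$$

*The fluctuations.* Since $\omega\le\min\{1,\lambda\}$ and $\|G_t\|\le3$, we have $\omega\|G_t\|^2\le3\varphi_t$. Therefore $\eta\omega\|p_t\|^2\lesssim\eta\varphi_t+\|y_t\|^2/\mu$.

Now sum (15) over $t<\tau$ and use (13), (14) and (16):
$$V_\tau+\Big(\frac13-Cc\Big)\eta S_\tau+\Big(\frac14-Cc\Big)\sum_{t<\tau}\frac{\|y_t\|^2}\mu\le2+Cc.$$
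For small $c$ this gives $V_\tau\le3$ and $\eta S_\tau\le12$. Then (13) gives $Q_\tau\le1$. Hence $\tau=K$, which proves the first claim.

*The complexity.* In the original units, choose
$$\eta=\frac{12\Delta}{K\varepsilon},\qquad \lambda=\max\Big\{32\sigma,\ \sqrt\varepsilon,\ \Big(\sigma^\alpha\sqrt{12/(c\varepsilon)}\Big)^{\frac1{\alpha-1}}\Big\}.$$
Then $\omega^2\le c\varepsilon/12$, so the fourth condition on $\eta$ holds. The other three hold once $K$ exceeds a large constant times
$$\mu\mathcal T+\frac{\Lambda\lambda\sqrt{L\Delta}}\varepsilon+\frac{L\Delta\,\lambda\omega}{\varepsilon^2}.$$
Since $\lambda=O(\sqrt\varepsilon(1+\mathcal N))$ and $\omega\le\sqrt\varepsilon$, this gives (3).

For squared norms, raise $\lambda$ to at least $3\sqrt{L\Delta}$, so that $\varphi_t=\|G_t\|^2$. This adds $O(\sqrt{\varepsilon\mathcal T})$ to $\lambda$ and $O(\varepsilon\mathcal N^{\alpha-1}\mathcal T^{1-\alpha/2})$ to $\lambda\omega$, which gives the two extra terms. ∎

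### C.5 Convex Case: Proof of Theorem 3.4

In the rescaled units, we also have $\lambda\ge6$ and $\eta K\omega\le c$. Take
$$d_t=z_t-x^*,\qquad V_t=\langle d_t,M_{t-1}d_t\rangle,\qquad p_t=2d_t,\qquad \Delta_t=f(x_t)-f_*.$$
For $t<\tau$ we have $\|d_t\|\le\sqrt6$, so $\|G_t\|\le\|x_t-x^*\|\le3\le\lambda/2$. Hence $\varphi_t=\|G_t\|^2\le2\Delta_t$ and $\|\bar g_t-G_t\|\le2\omega$.

Since $b_{t,j}-b_{t-1,j}\le\|g_t\|^2/b$, we have $M_t\preceq M_{t-1}+\eta^2\|g_t\|^2I$. Also $M_tw_t=\eta g_t+M_t\Gamma_ty_t$. By (12),
$$V_{t+1}=\langle d_t,M_td_t\rangle-2\langle d_t,M_tw_t\rangle+\langle w_t,M_tw_t\rangle\le V_t-2\eta\langle d_t,g_t\rangle+C\epsilon_t.\tag{17}$$
By convexity,
$$\langle d_t,G_t\rangle=\langle x_t-x^*,G_t\rangle+(\mu-1)\langle x_t-x_{t-1},G_t\rangle\ge\Delta_t+(\mu-1)(\Delta_t-\Delta_{t-1}).$$
Since $\Delta_{-1}=\Delta_0\le1/2$, it follows that $\sum_{t<\tau}\langle d_t,G_t\rangle\ge\sum_{t<\tau}\Delta_t-\mu/2$.

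In the sum of (17), the clipping bias contributes $\lesssim\eta K\omega\le c$, and the right side of (14) is at most $1+Cc^2$. Using (13) and $\eta\mu\le c$, we obtain
$$V_\tau+(2-Cc)\,\eta\sum_{t<\tau}\Delta_t\le2+Cc.$$
For small $c$ this gives $V_\tau\le3$ and $\eta\sum_{t<\tau}\Delta_t\le3$. Then (13) gives $Q_\tau\le1$, so $\tau=K$. Jensen's inequality yields the bound for $\bar x_K$.

For the complexity, choose, in the original units,
$$\eta=\frac{3R^2}{K\varepsilon},\qquad \lambda=\max\Big\{6LR,\ \Big(\frac{3\sigma^\alpha R}{c\varepsilon}\Big)^{\frac1{\alpha-1}}\Big\}.$$
Then $\eta K\omega\le cR$, and the remaining condition on $\eta$ reads $K\ge3\Lambda\lambda R/(c\varepsilon)$. ∎
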